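\documentclass[10pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{{\mathbb R}}
\newcommand{\dl}{\delta}
\newcommand{\la}{\lambda}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\HS}{{\mathrm{HS}}}
\newcommand{\sech}{\operatorname{sech}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\title{A One-Third Law for Ill-conditioned Hilbert Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a Hilbert system can be solved from noisy
data. Let the order of the matrix be $m$, the solution $y_j=j^p$,
$p\ge0$, and the noise of norm at most $\dl\|y\|$. For small $\dl$ and
$m\ge C\ln(1/\dl)$, the best worst-case relative error has the exact
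order $\dl^{1/3}\ln^{2p/3}(1/\dl)$, with constants independent of $m$.
Here ``best'' means minimax over the vectors whose spectral
coefficients are dominated by those of $y$. In the same range,
variational regularization and two iterative schemes of Indratno and
Ramm, stopped at a discrepancy proportional to $\dl$, have an error of
this order for every noise vector. The upper bounds hold for all $m$.
If the solution consists of samples of an analytic function, we compute
the dimension-free H\"older exponent, up to the value $1/3$, from the
domain of analyticity. The exponent $1/3$ is also obtained for
convolution equations of the first kind with polynomial solutions, when
the spectral density of the kernel is nonnegative, bounded below near
the origin, and has an exponential moment.
\end{abstract}

\section{Introduction}
Consider the linear algebraic system
\be\label{sys}
Hu=f,\qquad H_{ij}=\frac1{d_i+d_j},\quad d_j=j+\theta,\quad 1\le i,j\le m,
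\ee
where $\theta\ge-1/2$ is fixed. The Hilbert matrix corresponds to
$\theta=-1/2$. The matrix $H$ is positive definite, $\|H\|\le\pi$, and
its smallest eigenvalue $\la_m$ is exponentially small in $m$, see
\cite{WW}, \cite{Kal}. The exact solution is denoted by $y$, so $f=Hy$.
Only a vector $f_\dl$ with $\|f_\dl-f\|\le\dl$ is known. The norm is
Euclidean.

System \eqref{sys} with a simple solution is a customary test of
regularization methods. Indratno and Ramm \cite{IR} use it to compare
variational regularization (VR) with two iterative schemes, $IS_1$ and
$IS_2$. The first of these comes from the Dynamical Systems Method
(DSM), and both use a geometric sequence of parameters with ratio $q$.
They take $\theta=1/2$, $y_j=\sqrt{j/2}$ and $m=200$. The condition
number is then about $10^{303}$, yet all three methods have relative
errors between $0.03$ and $0.06$, and these hardly change with $q$. Why
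is the error so small? How does it depend on $\dl$ and $m$? Could
another $q$, or another method, do essentially better?

The general theory leaves these questions open. An error of order
$\dl^{\nu/(1+\nu)}$ follows from a source condition $y=H^\nu w$, see
\cite{EHN}, \cite{HG}. Conversely, the rate is governed by the spectral
distribution of $y$ \cite{Neu}. But in $\R^m$ every vector satisfies
every source condition, so everything depends on the growth of $\|w\|$
with $m$. The discrete Picard condition \cite{Han} and the effective
condition number \cite{CF} describe this dependence, and are usually
evaluated numerically. For exponentially ill-posed problems, and for
the Hausdorff moment problem, whose Gram matrix is the Hilbert matrix,
the known rates under finite smoothness are logarithmic \cite{Hoh},
\cite{Tal}, \cite{GHHK}. Estimates of the eigenvalues of $H$ and of
related matrices, such as those in \cite{BT}, \cite{Kin}, do not give
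the coefficients of $y$ in the eigenbasis.

The closest earlier results known to us are the power laws for analytic
continuation in \cite{GH}, \cite{BG}. They rest on the spectral
analysis of integral operators with Cauchy-type kernels. As
$m\to\infty$, the matrix $H$ turns into such an operator, with kernel
$1/(x+t)$ on $(0,1)$, which is diagonalized by the Mehler--Fock
transform. This limit suggests the exponents below. It gives no
estimate when $m$ is comparable with $\ln(1/\dl)$, and we know of no
earlier two-sided error estimate that is uniform in $m$.

To speak of the best possible accuracy at one solution $y$ we use the
following quantity. For a positive operator $A$ put
\be\label{defE}
\cE(y,\dl):=\inf_R\ \sup\big\{\|R(f_\dl)-z\|:\ z=g(A)y,\ |g|\le1,\
\|f_\dl-Az\|\le\dl\big\}.
\ee
The infimum is over all maps $R$, linear or not. Thus the method may
use the moduli of the spectral coefficients of $y$ as a priori bounds.
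We take $A=H$ everywhere except in Section 4.2. In Sections 2 and 3 we
assume that
\be\label{As}
y=\frac{Y}{\|Y\|},\quad Y_j=j^p,\quad p\ge0,\qquad
\text{and either $p$ is an integer or $p\ge\theta$}.
\ee
This covers every $p\ge0$ for the Hilbert matrix, and the experiment of
\cite{IR}, where $p=\theta=1/2$.

Our main result, Theorem \ref{main}, says that under \eqref{As}, for
small $\dl$ and $m\ge C\ln(1/\dl)$,
\be\label{law}
\cE(y,\dl)\asymp\dl^{1/3}\ln^{2p/3}(1/\dl),
\ee
with constants independent of $m$. The upper bound holds for every $m$.
In other words, one third of the correct digits of the data survive,
however large the condition number is. For all $m\ge m_0$ and all small
$\dl$, the quantity $\cE(y,\dl)$ equals $\min\{\dl^{1/3},\dl/\la_m\}$
up to powers of $\ln(1/\dl)$. So the condition number becomes relevant
only when $\dl$ drops to about $\la_m^{3/2}$.

Theorem \ref{stop} shows that VR, $IS_1$ and $IS_2$, stopped at the
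discrepancy $C_0\dl$, $C_0>1$, have an error of exactly the order
\eqref{law} in the same range, for every noise vector and every fixed
$q$. In Section 4 we treat solutions sampled from analytic functions,
and a class of Fredholm equations with analytic kernels.

The main difficulty is the lower bound, for which one must exclude gaps
in the spectral distribution of $y$ uniformly in $m$. We use two known
facts. One is the Lyapunov equation satisfied by $H$, together with its
form in the eigenbasis, familiar from balanced realizations \cite{Ob}.
The other is Gr\"unbaum's discovery that $H$ commutes with a
tridiagonal matrix \cite{Gr}. We show that the eigenvalues of that
matrix are given, up to a small error, by one resolvent element of $H$.
A commutator estimate then excludes the gaps.

We write $X\lesssim X'$ if $X\le CX'$, and $X\asymp X'$ if
$X\lesssim X'\lesssim X$. Constants may depend on fixed parameters such
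as $\theta$ and $p$, but never on $m$, on $\dl$, or on a spectral
parameter. Complex vectors are used when convenient.

\section{Derivation of the spectral estimates}
Let $\la_1\ge\dots\ge\la_m$ be the eigenvalues of $H$ and $v_k$ real
orthonormal eigenvectors. Let $E_\la$ be the orthogonal projector onto
the span of the $v_k$ with $\la_k\le\la$. Put
$D:=\operatorname{diag}(d_j)$, $\one:=(1,\dots,1)^T$, and
$b_k:=\langle v_k,\one\rangle$, with the signs of the $v_k$ chosen so
that $b_k\ge0$. The decreasing function
$$
\Phi(a):=\langle(H+aI)^{-1}\one,\one\rangle=\sum_k\frac{b_k^2}{a+\la_k},
\qquad a>0,
$$
will be used throughout this section.

\begin{lem}\label{lyap}
The eigenvalues of $H$ are simple, $b_k>0$, and
\be\label{Dkl}
\langle Dv_k,v_l\rangle=\frac{b_kb_l}{\la_k+\la_l}.
\ee
For every $\la>0$,
\be\label{up}
\|E_\la\one\|^2\lesssim m\la,\qquad
\sum_{\la_k>\la}\frac{b_k^2}{\la_k^2}\lesssim\frac m\la,\qquad
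\Phi(\la)\lesssim m\ln(e+1/\la).
\ee
\end{lem}
\begin{proof}
Formula \eqref{Dkl} follows from $DH+HD=\one\one^T$. In particular
$b_k^2=2\la_k\beta_k$, where $\beta_k:=\langle Dv_k,v_k\rangle>0$. Thus
no eigenvector is orthogonal to $\one$, and the eigenvalues are simple.

Let $u:=\sum\sqrt{\beta_k}\,v_k$ and $B:=\sum\beta_k$, both sums being
taken over the $k$ with $\la/e<\la_k\le\la$. For two such indices,
$$
\langle Dv_k,v_l\rangle
=\sqrt{\beta_k\beta_l}\,\frac{2\sqrt{\la_k\la_l}}{\la_k+\la_l}
\ge\tfrac12\sqrt{\beta_k\beta_l}.
$$
Hence $B^2/2\le\langle Du,u\rangle\le d_mB$, so $B\le2d_m$. Summing
over the intervals $(e^{n-1}\la,e^n\la]$ gives the first two estimates
in \eqref{up}. The third follows from $\la_1\le\pi$ and
$\Phi(\la)\le2\sum_{\la_k>\la}\beta_k+\|E_\la\one\|^2/\la$.
\end{proof}

\begin{lem}\label{zeros}
Fix $k$ and write $v=v_k$. There are real numbers
$\zeta_2,\dots,\zeta_m$ with $d_{j-1}\le|\zeta_j|\le d_j$ such that,
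with $c_j:=d_j+\zeta_j$,
\be\label{prod}
\frac1{b_k}\sum_{j=1}^m\frac{v(j)}{x-d_j}
=\frac1{x-d_1}\prod_{j=2}^m\Big(1+\frac{c_j}{x-d_j}\Big).
\ee
Moreover,
\be\label{mom}
d_1+\sum_{j=2}^mc_j=\Phi(\la_k),\qquad
0\le\frac{2\langle v,D^2\one\rangle}{b_k}-\Phi(\la_k)^2\le d_m^2 .
\ee
\end{lem}
\begin{proof}
Let $r(x):=\sum_jv(j)/(d_j+x)=b_kQ(x)/\prod_j(x+d_j)$, where $Q$ is a
monic polynomial of degree $m-1$. Since $r(d_j)=\la_kv(j)$, a
comparison of principal parts gives
$$
r(x)r(-x)=2\la_k\sum_j\frac{d_jv(j)^2}{d_j^2-x^2}.
$$
Thus $Q(x)Q(-x)$ is a nonnegative combination of the polynomials
$\prod_{i\ne j}(d_i^2-x^2)$. As a polynomial in $x^2$, it has one root
in each interval $[d_{j-1}^2,d_j^2]$. For positive coefficients this
follows from the changes of sign, and in general by continuity. So the
roots $\zeta_j$ of $Q$ are real and located as stated. The left side of
\eqref{prod} equals
$-r(-x)/b_k=\prod_j(x+\zeta_j)/\prod_j(x-d_j)$, which proves
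\eqref{prod}.

Expanding this function at infinity, we get
$$
\frac{\langle v,D\one\rangle}{b_k}=\sum_jd_j+\sum_j\zeta_j,\qquad
\frac{2\langle v,D^2\one\rangle}{b_k}
=\Big(\frac{\langle v,D\one\rangle}{b_k}\Big)^2+\sum_jd_j^2-\sum_j\zeta_j^2 .
$$
By \eqref{Dkl},
$\langle v,D\one\rangle=\sum_l\langle Dv_k,v_l\rangle b_l=b_k\Phi(\la_k)$.
By the location of the $\zeta_j$, the number
$\sum d_j^2-\sum\zeta_j^2$ lies in $[d_1^2,d_m^2]$.
\end{proof}

Put $w_j:=j(j+2\theta+1)(m-j)(m+j+2\theta+1)$, so that $w_0=w_m=0$.
Define a symmetric tridiagonal matrix $T$ by
\be\label{T}
(Tu)_j:=w_j(u_j-u_{j+1})+w_{j-1}(u_j-u_{j-1})+2d_j^2u_j .
\ee

\begin{lem}\label{comm}
One has $Tv_k=\chi_kv_k$, where
\be\label{chi}
\Phi(\la_k)^2\le\chi_k\le\Phi(\la_k)^2+d_m^2 .
\ee
\end{lem}
\begin{proof}
We first verify that $TH=HT$ (cf.\ \cite{Gr}). Let $a=\theta+1/2$,
$a'=m+a$, and $w(z):=(z^2-a^2)(a'^2-z^2)$. Then $w_j=w(d_j+\frac12)$ and
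$$
w(z)-w(z')=(z^2-z'^2)(a^2+a'^2-z^2-z'^2).
$$
For $i\ne j$ put $x=d_i$, $x'=d_j$, $s=x+x'$. Then
$$
(TH)_{ij}=\frac{w(x+\frac12)}{s(s+1)}-\frac{w(x-\frac12)}{s(s-1)}+\frac{2x^2}s .
$$
Since $(x\pm\frac12)^2-(x'\pm\frac12)^2=(x-x')(s\pm1)$, we obtain
$$
(TH)_{ij}-(TH)_{ji}=\frac{x-x'}s\,(-2s)+2(x-x')=0 .
$$
So $T$ commutes with $H$. The eigenvalues of $H$ are simple, hence
$Tv_k=\chi_kv_k$. Now $T\one=2D^2\one$ gives
$\chi_kb_k=2\langle v_k,D^2\one\rangle$, and \eqref{chi} follows from
\eqref{mom}.
\end{proof}

\begin{lem}\label{large}
For every $M$ there are $\la(M)>0$ and $m(M)$ such that
$\Phi(\la)\ge Mm$ whenever $\la\le\la(M)$ and $m\ge m(M)$.
\end{lem}
\begin{proof}
Let $h$ be a nonzero continuous function with compact support in
$(0,1)$, let $\mathcal Lh$ be its Laplace transform, and put
$u_j:=h(j/m)$. One has
$\Phi(\la)\ge\langle u,\one\rangle^2/\langle(H+\la I)u,u\rangle$.
Passing from Riemann sums to integrals, we get
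$$
\liminf_{m\to\infty}\frac{\Phi(\la)}m\ge
\frac{(\int h)^2}{\|\mathcal Lh\|_{L^2(0,\infty)}^2+\la\|h\|^2_{L^2(0,1)}} .
$$
Since $\Phi$ is decreasing, it suffices to show that
$|\int h|/\|\mathcal Lh\|$ is unbounded. Otherwise the Riesz theorem
gives $g\in L^2(0,\infty)$ with $\mathcal Lg=1$ on $(0,1)$. By
analyticity $\mathcal Lg=1$ on $(0,\infty)$, which contradicts
$|\mathcal Lg(x)|\le\|g\|/\sqrt{2x}$.
\end{proof}

The next lemma says that the spectral projectors of $H$ are far from
commuting with $D$. We write $P:=I-E_\la$, $[P,D]:=PD-DP$, and
$\|\cdot\|_\HS$ for the Hilbert--Schmidt norm.

\begin{lem}\label{packet}
There are constants $K,c_1>0$ such that, for all sufficiently large $m$:

(a) if $2Km\le\Phi(\la)\le c_1m^2$, then $\|[P,D]\|_\HS\gtrsim m$;

(b) if $\la_m\le\la<\la_1$, then $\|[P,D]\|_\HS\gtrsim m^{-2}$.
\end{lem}
\begin{proof}
(a) We first construct approximate eigenvectors of $T$. For
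$m/8\le j\le7m/8$ one has $w_j\asymp m^4$ and
$|w_j-w_{j-1}|\lesssim m^3$. If $c_1$ is small and $1\le s\le2c_1m$,
we can define $\vartheta_j=\vartheta_j(s)\in(0,\pi/3]$ for these $j$ by
$$
2\sqrt{w_j}\,\sin(\vartheta_j/2)=ms .
$$
In this range of indices,
\be\label{ang}
\vartheta_j\lesssim\frac sm,\qquad
|\vartheta_j-\vartheta_{j-1}|\lesssim\frac s{m^2},\qquad
|\vartheta_j(s)-\vartheta_j(s')|\lesssim\frac{|s-s'|}m .
\ee
Put $\vartheta_j:=0$ for the other $j$, and
$\Theta_j:=\sum_{l<j}\vartheta_l$. Fix a smooth real function $g\ne0$
supported in $[1/4,3/4]$, and let $g_j:=g(j/m)$. Define $z=z(s)$ by
$z_j:=g_je^{i\Theta_j}$. Then $\|z\|^2\asymp m$, and
\begin{align*}
e^{-i\Theta_j}(Tz)_j={}&g_j\big[w_j(1-e^{i\vartheta_j})
+w_{j-1}(1-e^{-i\vartheta_{j-1}})\big]\\
&-w_j(g_{j+1}-g_j)e^{i\vartheta_j}
+w_{j-1}(g_j-g_{j-1})e^{-i\vartheta_{j-1}}+2d_j^2g_j .
\end{align*}
Only indices within distance one of $[m/4,3m/4]$ matter. For them the
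real part of the square bracket is $m^2s^2$, and by \eqref{ang} its
imaginary part is $O(m^2s)$. Replacing the exponentials in the second
line by $1$ changes it by $O(m^2s)$, and what remains there is
$O(m^2)$. Therefore
\be\label{quasi}
\|(T-m^2s^2I)z\|\le C_1m^2s\|z\|
\ee
with a constant $C_1\ge1$.

Put $K:=4C_1$, $\tau:=\Phi(\la)/m$, $s_\pm:=\tau\pm K$ and
$z_\pm:=z(s_\pm)$. The hypothesis gives $1\le s_\pm\le2c_1m$. We may
assume $d_m\le2m$. By \eqref{chi} and the monotonicity of $\Phi$, one
has $T\le m^2(\tau^2+4)$ on the range of $P$, and $T\ge m^2\tau^2$ on
the range of $E_\la$. Also
$$
s_+^2-\tau^2-4\ge Ks_+,\qquad \tau^2-s_-^2\ge Ks_- .
$$
Since $P$ commutes with $T$, estimate \eqref{quasi} gives
$$
\|Pz_+\|\le\tfrac14\|z_+\|,\qquad\|E_\la z_-\|\le\tfrac14\|z_-\|.
$$
Now $z_+=Uz_-$, where $U$ is the diagonal unitary matrix with entries
$U_j=e^{i(\Theta_j(s_+)-\Theta_j(s_-))}$. Hence
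$\|[P,U]z_-\|=\|Pz_+-UPz_-\|\ge\frac12\|z_-\|$. By \eqref{ang},
$|U_j-U_l|\lesssim|d_j-d_l|/m$. Consequently,
$$
\frac14\le\|[P,U]\|_\HS^2=\sum_{j,l}P_{jl}^2|U_j-U_l|^2
\lesssim\frac1{m^2}\|[P,D]\|_\HS^2 .
$$

(b) Let $\eta:=\|[P,D]\|_\HS$. We may assume $\eta\le1/(2m)$. Write
$P=P_0+N$, where $P_0=\operatorname{diag}(p_j)$ is the diagonal part of
$P$. Then $\|N\|_\HS\le\eta$, because $|d_j-d_l|\ge1$ for $j\ne l$.
From $P^2=P$ we get $p_j(1-p_j)\le\eta^2$, so each $p_j$ is within
$2\eta^2$ of $0$ or of $1$. Since $1\le\sum p_j\le m-1$, both cases
occur, and $|p_j-p_{j+1}|\ge3/4$ for some $j$. The entry $(j,j+1)$ of
the identity $[P_0,T]=-[N,T]$ gives $\frac34w_j\le2\|T\|\eta$. It
remains to note that $w_j\ge m(m-1)$ and $\|T\|\lesssim m^4$.
\end{proof}

\begin{lem}\label{low}
There are $\la_0\in(0,1)$, $c_0>0$ and $m_0$ such that for $m\ge m_0$
\begin{gather}
\|E_\la\one\|^2\gtrsim m\la,\quad\Phi(\la)\gtrsim m\ln(1/\la)
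\qquad\text{if } e^{-c_0m}\le\la\le\la_0,\label{low1}\\
\|E_\la\one\|^2\gtrsim m^{-5}\la\qquad\text{if }\la_m\le\la\le\la_0.\label{low2}
\end{gather}
\end{lem}
\begin{proof}
By \eqref{Dkl} and \eqref{up},
\be\label{key}
\|[P,D]\|_\HS^2=2\sum_{\la_k>\la\ge\la_l}\frac{b_k^2b_l^2}{(\la_k+\la_l)^2}
\lesssim\frac m\la\|E_\la\one\|^2 .
\ee
Since $\la_1\ge1/(2d_1)$, estimate \eqref{low2} follows from
\eqref{key} and Lemma \ref{packet}(b) if $\la_0<1/(2d_1)$.

By Lemma \ref{large} and the last estimate in \eqref{up}, there are
$\la'\in(0,1)$ and $c_0>0$ such that, for large $m$, the hypothesis of
Lemma \ref{packet}(a) holds whenever $e^{-c_0m}\le\la\le\la'$. For
these $\la$, \eqref{key} gives $\|E_\la\one\|^2\gtrsim m\la$, and so
$$
-\la\Phi'(\la)=\sum_k\frac{\la b_k^2}{(\la+\la_k)^2}
\ge\frac{\|E_\la\one\|^2}{4\la}\gtrsim m .
$$
Integration gives $\Phi(\la)\gtrsim m\ln(\la'/\la)$. Choosing
$\la_0\le\la'^2$, we get \eqref{low1}.
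\end{proof}

We now pass from the vector $\one$ to the vector $Y$.

\begin{lem}\label{coef}
Assume \eqref{As} and put $S:=\Phi(\la_k)+m$. Then
$|\langle v_k,Y\rangle|\lesssim b_kS^p$. There is a constant $M$ such
that $\langle v_k,Y\rangle\gtrsim b_kS^p$ if $\Phi(\la_k)\ge Mm$.
\end{lem}
\begin{proof}
The case $p=0$ is trivial, so let $p>0$. By \eqref{prod} with
$x=z+\theta$,
$$
\frac{\langle v_k,Y\rangle}{b_k}=\frac1{2\pi i}\int_{\mathcal C}z^pF(z)\,dz,
\qquad F(z):=\frac1{z-1}\prod_{j=2}^m\Big(1+\frac{c_j}{z-j}\Big),
$$
where $\mathcal C$ is the boundary of the disc $|z|<2S$ cut along
$[-2S,0]$. Here $0\le c_j\le2d_j$ and $\sum c_j=S-m-d_1$. On the circle
one has $|z-j|\ge S$, so $|F|\le e/S$. The circle therefore contributes
$O(S^p)$.

If $p$ is an integer, the two sides of the cut cancel. Otherwise
$p\ge\theta$, and we estimate the factors at $z=-s$, $s\ge0$. If
$\zeta_j<0$, then $c_j\le1$ and the $j$th factor lies in $[0,1]$. If
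$\zeta_j>0$, then $j\le c_j\le2j+2\theta$, and the modulus of the
factor is at most
$$
1+\frac{2(\theta-s)_+}{s+j}\le e^{2(\theta-s)_+/j}.
$$
Suppose there are $n$ indices of the second kind. The sum of $1/j$ over
them is at most $\ln(n+1)$. Also $\sum c_j\ge n(n+3)/2$, so
$(n+1)^2\le2S$. Hence
$$
|F(-s)|\le(1+s)^{-1}(2S)^{(\theta-s)_+}.
$$
For $0<\varepsilon\le2$, the part $0\le s\le\varepsilon S$ of the cut
thus contributes at most
\be\label{cut}
C\int_0^{\varepsilon S}s^{p-1}ds+C\int_0^{\theta_+}(2S)^{\theta-s}ds
\lesssim S^p\Big(\varepsilon^p+\frac1{\ln 2S}\Big).
\ee
With $\varepsilon=2$ this proves the upper bound.

Now let $S/m\to\infty$ with $\varepsilon$ fixed. Then $\sum c_j/S\to1$
and $\max c_j/S\to0$. Therefore $zF(z)-e^{S/z}\to0$ uniformly on the
part of $\mathcal C$ where $|z|\ge\varepsilon S$. Substitute $z=Sw$,
use \eqref{cut}, and let $\varepsilon\to0$. This gives
$$
\frac{\langle v_k,Y\rangle}{b_kS^p}\longrightarrow
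\frac1{2\pi i}\int_{\mathcal C/S}w^{p-1}e^{1/w}dw=\frac1{\Gamma(p+1)},
$$
where the last step is Hankel's formula in the variable $1/w$. The
convergence is uniform in $m$ and $k$ as $S/m\to\infty$, so the lower
bound follows.
\end{proof}

\begin{thm}\label{tail}
Assume \eqref{As} and let $\psi(\la):=\la^{1/2}\ln^p(e+1/\la)$. There
are $\la_0,c_0>0$ and $m_0$ such that
\begin{align}
\|E_\la y\|&\lesssim\psi(\la)&&\text{for all $m$ and all }\la>0,\label{t1}\\
\|E_\la y\|&\gtrsim\psi(\la)&&\text{for }m\ge m_0,\ e^{-c_0m}\le\la\le\la_0,\label{t2}\\
\|E_\la y\|&\gtrsim m^{-3}\la^{1/2}&&\text{for }m\ge m_0,\ \la_m\le\la\le\la_0.\label{t3}
\end{align}
\end{thm}
\begin{proof}
One has $\|Y\|^2\asymp m^{2p+1}$. Group the eigenvalues into the
intervals $(e^{-n-1}\la,e^{-n}\la]$. Lemma \ref{coef} and \eqref{up}
give
$$
\|E_\la Y\|^2\lesssim\sum_{n\ge0}me^{-n}\la\,
\big(m\ln(e+e^{n+1}/\la)\big)^{2p}\lesssim m^{2p+1}\psi(\la)^2,
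$$
which is \eqref{t1}. By Lemma \ref{large}, after decreasing $\la_0$ and
increasing $m_0$, we have $\Phi(\la_k)\ge\Phi(\la)\ge Mm$ for
$\la_k\le\la\le\la_0$. Lemma \ref{coef} then yields
$\|E_\la Y\|\gtrsim(\Phi(\la)+m)^p\|E_\la\one\|$. Now \eqref{t2} and
\eqref{t3} follow from \eqref{low1} and \eqref{low2}.
\end{proof}

\section{Error of the regularized solutions}
The following standard lemma holds for any bounded, injective,
nonnegative operator $A$ with spectral projectors $E_\la$.

\begin{lem}\label{mod}
For all $\la,\dl>0$,
\be\label{modE}
\min\{\|E_\la y\|,\dl/\la\}\le\cE(y,\dl)\le\|E_\la y\|+\dl/\la .
\ee
Consequently, for $\nu>0$, the estimate
$\cE(y,\dl)\lesssim\dl^{\nu/(1+\nu)}$ for all $\dl$ is equivalent to
the estimate $\|E_\la y\|\lesssim\la^\nu$ for all $\la$. The constant
in each is controlled by the constant in the other.
\end{lem}
\begin{proof}
For the upper bound take $R=A^{-1}(I-E_\la)$. For the lower bound let
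$z$ be the multiple of $E_\la y$ whose norm is the left side of
\eqref{modE}. Both $z$ and $-z$ are admissible in \eqref{defE} with the
data $f_\dl=0$, so $\cE\ge\|z\|$.

If $\|E_\la y\|\lesssim\la^\nu$, take $\la=\dl^{1/(1+\nu)}$. If
$\cE\le C\dl^{\nu/(1+\nu)}$, take $\dl=(2C\la)^{1+\nu}$. Then
$\dl/\la>\cE$, so $\|E_\la y\|\le\cE\lesssim\la^\nu$.
\end{proof}

We record three facts. First, for $0<s\le1$ and $\sigma>0$,
\be\label{psi}
s^{1/2}\psi(\sigma)\le\psi(s\sigma)\lesssim s^{1/4}\psi(\sigma).
\ee
Second, if $|r(\la)|\le\min\{1,\sigma/\la\}$, then \eqref{t1} and
\eqref{psi} give
\be\label{bias}
\|r(H)y\|\le\|E_\sigma y\|+\sum_{n\ge0}2^{-n}\|E_{2^{n+1}\sigma}y\|
\lesssim\psi(\sigma).
\ee
Third, put $\sigma_*(\dl):=\dl^{2/3}\ln^{-2p/3}(1/\dl)$. For small
$\dl$,
\be\label{star}
\psi(\sigma_*)\asymp\dl/\sigma_*=\dl^{1/3}\ln^{2p/3}(1/\dl).
\ee

\begin{thm}\label{main}
Assume \eqref{As}, and let $c_0,m_0$ be as in Theorem \ref{tail}, with
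$m_0$ increased if necessary. There is $\dl_0>0$ such that the
following holds for $0<\dl\le\dl_0$ and $L:=\ln(1/\dl)$.

(a) For every $m$ one has $\cE(y,\dl)\lesssim\dl^{1/3}L^{2p/3}$. The
same bound holds for the error of
$u=(\widetilde H+\sigma_*I)^{-1}f_\dl$, where $\widetilde H$ is any
matrix with $\|\widetilde H-H\|\le\dl$.

(b) If $m\ge L/c_0$, then $\cE(y,\dl)\asymp\dl^{1/3}L^{2p/3}$.
Moreover, there is $f_\dl$ with $\|f_\dl-f\|\le\dl$ such that
$\|g(H)f_\dl-y\|\gtrsim\dl^{1/3}L^{2p/3}$ for every function $g$.

(c) For every $m\ge m_0$,
$$
L^{-2}\min\{\dl^{1/3},\dl/\la_m\}\lesssim\cE(y,\dl)
\lesssim L^{2p/3}\min\{\dl^{1/3},\dl/\la_m\}.
$$
\end{thm}
\begin{proof}
(a) The first claim follows from \eqref{modE} with $\la=\sigma_*$,
\eqref{t1} and \eqref{star}. For the second, note that
$\sigma_*\ge2\dl$, so
$\|(\widetilde H+\sigma_*I)^{-1}(H+\sigma_*I)\|\le2$. Since
$u-y=(\widetilde H+\sigma_*I)^{-1}(f_\dl-\widetilde Hy-\sigma_*y)$, we
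get
$$
\|u-y\|\le4\dl/\sigma_*+2\|\sigma_*(H+\sigma_*I)^{-1}y\|.
$$
It remains to use \eqref{bias} and \eqref{star}.

(b) Let $\la=s\sigma_*$, where the constant $s\in(0,1]$ is so small
that $\la\|E_\la y\|\le\dl$. This is possible by \eqref{t1} and
\eqref{star}. If $\dl_0$ is small, then $m\ge m_0$ and
$e^{-c_0m}\le\dl\le\la\le\la_0$. By \eqref{modE}, \eqref{t2} and
\eqref{psi}, we have $\cE\ge\|E_\la y\|\gtrsim\psi(\sigma_*)$. Next
take $f_\dl=f-HE_\la y$. Then $E_\la g(H)f_\dl=0$ for every $g$, so the
error is at least $\|E_\la y\|$.

(c) The upper bound follows from (a) and from the choice $R=H^{-1}$.
For the lower bound we may assume $m<L/c_0$, in view of (b). Take
$\la=\max\{\la_m,\dl^{2/3}L^2\}$. Then $\la\le\la_0$, because
$\la_m\le1/(2d_m)$. By \eqref{t3},
$\|E_\la y\|\gtrsim L^{-2}\dl^{1/3}$, and \eqref{modE} finishes the
proof.
\end{proof}

The function $g$ in (b) may depend on the data and on $y$. So this
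lower bound applies to truncated SVD, to Tikhonov-type schemes, and to
polynomial or rational Krylov methods started at zero, with any choice
of their parameters.

\subsection{Stopping criterion}
Fix $q\in(0,1)$ and $\alpha_0>0$, and put
$$
a_n:=\alpha_0q^n,\qquad u(a):=(H^2+aI)^{-1}Hf_\dl,\qquad
\rho(a):=\|Hu(a)-f_\dl\|.
$$
Given a threshold $\Delta>0$, the three methods of \cite{IR} are as
follows. Both schemes start from $u_0=0$, and $G_0=0$.
\begin{itemize}
\item[VR.] Return $u(a)$, where $\rho(a)=\Delta$.
\item[$IS_1$.] Compute $u_n=qu_{n-1}+(1-q)u(a_n)$ and
$G_n=qG_{n-1}+(1-q)\rho(a_n)$. Return $u_n$ for the first $n\ge1$ with
$G_n\le\Delta$.
\item[$IS_2$.] Compute $u_n=a_n(H^2+a_nI)^{-1}u_{n-1}+u(a_n)$. Return
$u_n$ for the first $n\ge1$ with $\rho(a_n)\le\Delta$.
\end{itemize}

\begin{thm}\label{stop}
Assume \eqref{As} and fix $C_0>1$. There is $\Delta_0>0$ with the
following property. Let $C_0\dl\le\Delta\le\Delta_0$, let $f_\dl$ be
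any vector with $\|f_\dl-f\|\le\dl$, and let $u$ be the output of VR,
$IS_1$ or $IS_2$. Then for every $m$
$$
\|u-y\|\lesssim\Delta^{1/3}\ln^{2p/3}(1/\Delta).
$$
If $m\ge c_0^{-1}\ln(1/\Delta)$, the reverse inequality holds as well.
The constants and $\Delta_0$ depend only on $\theta,p,q,\alpha_0,C_0$.
\end{thm}
\begin{proof}
In this proof $\sigma_*=\sigma_*(\Delta)$. Let
$r_a(\la):=a/(a+\la^2)$, so that $\rho(a)=\|r_a(H)f_\dl\|$. One has
$$
\|f\|\ge\langle Hy,y\rangle\ge\frac{(\sum_jy_j)^2}{2d_m}\gtrsim1,\qquad
\rho(a_1)\gtrsim\|f_\dl\|,\qquad\lim_{a\to0}\rho(a)=0.
$$
Thus for small $\Delta_0$ the methods are well defined, and the two
schemes stop at some $n\ge2$. The output is
$u=(I-r(H))H^{-1}f_\dl$, where, for the three methods respectively,
$$
r=r_a,\qquad r=q^n+(1-q)\sum_{j=1}^nq^{n-j}r_{a_j},\qquad
r=\prod_{j=1}^nr_{a_j}.
$$
Let $\sigma^2$ be the last parameter used, that is, $a$ or $a_n$. In
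each case
\be\label{filt}
0\le r\le1,\qquad1-r(\la)\lesssim\la^2/\sigma^2,\qquad
\|r(H)f_\dl\|\lesssim\Delta .
\ee
For $IS_1$ the last estimate holds because
$\|r(H)f_\dl\|\le q^n\|f_\dl\|+G_n$ and
$G_n\ge(1-q)q^{n-1}\rho(a_1)\gtrsim q^n\|f_\dl\|$.

We claim that $\sigma\gtrsim\sigma_*$. By \eqref{bias},
$\rho(a)\le\dl+C\sqrt a\,\psi(\sqrt a)$ for all $a>0$. Hence for the
two schemes \eqref{psi} gives
$$
\rho(a_j)\le\dl+Cq^{-3(n-j)/4}\sigma\psi(\sigma),\qquad j\le n .
$$
Now use $\Delta=\rho(a)$ for VR, $\Delta<\rho(a_{n-1})$ for $IS_2$, and
$\Delta<G_{n-1}=(1-q)\sum_{j<n}q^{n-1-j}\rho(a_j)$ for $IS_1$. In all
cases $\Delta-\dl\lesssim\sigma\psi(\sigma)$. Since
$\Delta-\dl\gtrsim\Delta\asymp\sigma_*\psi(\sigma_*)$, the claim
follows from \eqref{psi}.

Write $u-y=-r(H)y+(I-r(H))H^{-1}(f_\dl-f)$. By \eqref{filt} the second
term is $O(\dl/\sigma)$, and $\|Hr(H)y\|\lesssim\Delta$. Therefore
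$$
\|u-y\|\lesssim\|E_{\sigma_*}y\|+\Delta/\sigma_*\lesssim\psi(\sigma_*),
$$
which is the upper bound.

For the lower bound apply $E_\la$ with $\la=s\sigma_*$, $0<s<1$, to the
same decomposition. By \eqref{filt} and the claim,
$$
\|u-y\|\ge(1-Cs^2)\|E_\la y\|-Cs\dl/\sigma_* .
$$
If $e^{-c_0m}\le\la\le\la_0$, $m\ge m_0$ and $Cs^2\le1/2$, then by
\eqref{t2} and \eqref{psi} the right side is at least
$(cs^{1/2}-C's)\psi(\sigma_*)$, where $c,C'>0$ do not depend on $s$.
Fix $s$ so small that the bracket is positive. The conditions on $\la$
and $m$ then hold if $\Delta_0$ is small, since
$e^{-c_0m}\le\Delta\le s\sigma_*$.
\end{proof}

In \cite{IR} the scheme $IS_2$ returns the preceding iterate. The proof
covers this variant too, because $r_{a_{n-1}}\le q^{-1}r_{a_n}$. The
threshold used there for both schemes is a multiple of
$\dl^\varepsilon$, $\varepsilon<1$. By Theorem \ref{stop} such a
threshold lowers the exponent from $1/3$ to $\varepsilon/3$, while
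$\Delta=C_0\dl$ gives the best possible order.

\section{Test problems}
\subsection{Hilbert systems with analytic solutions}
Let $\varphi$ be a real-analytic function on $[0,1]$, and
$$
y^{(m)}_j:=m^{-1/2}\varphi(d_j/d_m),\qquad1\le j\le m .
$$
Let $\kappa(\varphi)$ be the supremum of the $\kappa\ge0$ for which
$\sup_m\cE(y^{(m)},\dl)=O(\dl^\kappa)$ as $\dl\to0$. The domains
$$
\Omega_\nu:=\{\sech\xi:\ |\Im\xi|<\pi\nu\},\qquad0<\nu\le1/2,
$$
contain $(0,1]$ and increase to the half-plane
$\Omega_{1/2}=\{\Re x>0\}$. Let $\nu(\varphi)$ be the largest
$\nu\le1/2$ such that $\varphi$ extends holomorphically to
$\Omega_\nu$. By $\mathcal H^2$ we denote the Hardy space of this
half-plane, that is, the space of functions $\mathcal Lg$,
$g\in L^2(0,\infty)$, with the norm $\|g\|$.

\begin{thm}\label{anal}
One has
$$
\min\Big\{\kappa(\varphi),\frac13\Big\}=\frac{\nu(\varphi)}{1+\nu(\varphi)} .
$$
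If $\kappa(\varphi)>1/3$, then $\varphi$ extends to a function in
$\mathcal H^2$.
\end{thm}
\begin{proof}
The argument is of Bernstein--Walsh type. The operator
$VF:=(m^{-1/2}F(d_j/d_m))_j$ on $\mathcal H^2$ satisfies
$VV^*=(d_m/m)H$. Hence, for every $F\in\mathcal H^2$,
\be\label{samp}
\|E_\la y^{(m)}\|\lesssim\sup_{(0,1]}|\varphi-F|+\la^{1/2}\|F\|_{\mathcal H^2}.
\ee

Let $0<\eta<\pi\nu(\varphi)$. The even function
$g(\xi):=\varphi(\sech\xi)$ is holomorphic in $|\Im\xi|<\eta$. It is
bounded there, because $\varphi$ is analytic at $0$. By a classical
theorem \cite{Akh}, a function which is real on $\R$, and bounded and
holomorphic in this strip, can be approximated uniformly on $\R$ with
error $O(e^{-\eta n})$ by entire functions $g_n$ of exponential type at
most $n$. We may take $g_n$ even. An entire function $h$ of type at
most $n$ satisfies $|h(\xi)|\le e^{n|\Im\xi|}\sup_\R|h|$. Applying this
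to the differences $g_{n+1}-g_n$ and summing, we get
$|g_n(\xi)|\lesssim e^{(\pi/2-\eta)n}$ for $|\Im\xi|\le\pi/2$.

Since $g_n$ is even, the formula
$$
F(x):=g_n(\xi)\Big[1-\Big(\frac x{x+1}\Big)^{3n}\Big],\qquad x=\sech\xi,
$$
defines a holomorphic function for $\Re x>0$. The bracket has modulus
at most $3n/|x+1|$, and on $(0,1]$ it differs from $1$ by at most
$8^{-n}$. So the right side of \eqref{samp} is
$O(e^{-\eta n}+\la^{1/2}ne^{(\pi/2-\eta)n})$. Taking
$n=\lceil\pi^{-1}\ln(1/\la)\rceil$, we get
$\|E_\la y^{(m)}\|\lesssim\la^{\eta/\pi}\ln(1/\la)$ for $\la\le1/2$,
uniformly in $m$. By Lemma \ref{mod},
$\kappa(\varphi)\ge\nu(\varphi)/(1+\nu(\varphi))$.

Conversely, suppose that $\|E_\la y^{(m)}\|\lesssim\la^\nu$ uniformly
in $m$, where $0<\nu<1/2$. With $\la=e^{-n}$ one has
$(I-E_\la)y^{(m)}=VF$ for some $F$ with
$$
\|F\|_{\mathcal H^2}\lesssim\|H^{-1/2}(I-E_\la)y^{(m)}\|\lesssim e^{(1/2-\nu)n}.
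$$
Let $m\to\infty$ and take a weak limit $F_n$ of these functions along a
subsequence. The convergence is uniform on compact subsets of $(0,1]$,
so
$$
\|F_n\|_{\mathcal H^2}\lesssim e^{(1/2-\nu)n},\qquad
\|\varphi-F_n\|_{L^2(0,1)}\lesssim e^{-\nu n}.
$$
Put $h_n(\xi):=(F_{n+1}-F_n)(\sech\xi)\,e^{-\xi^2}\sinh\xi$ and fix
$\beta\in(0,\pi/2)$. The substitution $x=\sech\xi$ gives
$\|h_n\|_{L^2(\R)}\lesssim e^{-\nu n}$. For $|\Im\xi|\le\beta$ one has
$\Re\sech\xi\ge\cos\beta/\cosh\Re\xi$. Since
$|F(x)|\le\|F\|_{\mathcal H^2}/\sqrt{2\Re x}$, it follows that
$\|h_n(\cdot\pm i\beta)\|_{L^2(\R)}\lesssim e^{(1/2-\nu)n}$. By the
logarithmic convexity of the $L^2$ norms on horizontal lines,
$$
\|h_n(\cdot+i\eta)\|_{L^2(\R)}\lesssim e^{(|\eta|/(2\beta)-\nu)n},
\qquad|\eta|\le\beta .
$$
So $\sum h_n$ converges locally uniformly for $|\Im\xi|<2\beta\nu$. Let
$\beta\to\pi/2$ and use the maximum principle near $\xi=0$. It follows
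that $F_n$ converges locally uniformly in $\Omega_\nu$, and the limit
extends $\varphi$. Thus $\nu\le\nu(\varphi)$, and Lemma \ref{mod} gives
the first claim.

If $\kappa(\varphi)>1/3$, then $\|E_\la y^{(m)}\|\lesssim\la^\nu$ with
some $\nu>1/2$. So $\|H^{-1/2}y^{(m)}\|$ is bounded in $m$, and the
same passage to the limit shows that $\varphi\in\mathcal H^2$.
\end{proof}

For example, $\kappa(\varphi)=1/3$ for every nonzero polynomial, for
$e^{\pm x}$, for $\sin\pi x$ and for $1/(1+25x^2)$. For
$\varphi(x)=1/(2-x)$ one has $\nu(\varphi)=1/3$ and
$\kappa(\varphi)=1/4$.

\subsection{Fredholm integral equations of the first kind}
The exponent $1/3$ is not peculiar to the Hilbert matrix. Let
$G\subset\R^d$ be a nonempty bounded open set. Consider in $L^2(G)$ the
equation
$$
(Au)(x):=\int_Gk(x-t)u(t)\,dt=f(x),\qquad
k(x)=\int_{\R^d}e^{i\xi\cdot x}w(\xi)\,d\xi,
$$
where $w\ge0$ and $\int e^{\varepsilon|\xi|}w(\xi)\,d\xi<\infty$ for
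some $\varepsilon>0$.

\begin{thm}\label{fred}
Let $y(x)=\sum_lP_l(x)e^{i\omega_l\cdot x}$ be a nonzero finite sum,
where the $P_l$ are polynomials, $\omega_l\in\R^d$, and $w\ge c>0$ near
each $\omega_l$. Then $\cE(y,\dl)=O(\dl^\kappa)$ as $\dl\to0$ for every
$\kappa<1/3$, and for no $\kappa>1/3$.
\end{thm}
\begin{proof}
Define $V:L^2(w\,d\xi)\to L^2(G)$ by
$(Vg)(x)=\int e^{i\xi\cdot x}gw\,d\xi$. Then $A=VV^*$. The operator $A$
is injective, since $w>0$ on an open set.

Let $\chi_0$ be a Schwartz function with compactly supported Fourier
transform and $\chi_0(0)=1$. Put $\chi:=1-(1-\chi_0)^N$, where $N$ is a
positive integer. For large $R$ the Fourier transform of
$y(x)\chi(x/R)$ is supported in the set where $w\ge c$. So on $G$ this
function equals $Vg$ with $\|g\|\lesssim R^{n+d/2}$, where $n$ is the
largest degree of the $P_l$. It differs from $y$ on $G$ by $O(R^{-N})$.
Hence
$$
\|E_\la y\|\lesssim R^{-N}+\la^{1/2}R^{n+d/2}.
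$$
Take $R=\la^{-1/(2N)}$. Since $N$ is arbitrary,
$\|E_\la y\|\lesssim\la^\nu$ for every $\nu\in(0,1/2)$, and Lemma
\ref{mod} gives the first claim.

If $\cE(y,\dl)=O(\dl^\kappa)$ with $\kappa>1/3$, then by Lemma
\ref{mod} $y$ lies in the range of $A^{1/2}$, which is the range of
$V$. Every function $Vg$ is real-analytic on $\R^d$ and tends to zero
at infinity. So $y$ tends to zero at infinity. This is impossible: on a
generic line the coefficient of the highest power in $y$ is a nonzero
trigonometric sum, and its mean square is positive.
\end{proof}

The theorem applies to the Gaussian kernel, to the gravimetric kernel
$(h^2+x^2)^{-3/2}$, and, for frequencies inside the band, to the kernel
$\sin x/x$. The second half of the proof is in the spirit of the known
fact that nonzero polynomials do not belong to the Gaussian reproducing
kernel Hilbert space \cite{Minh}. The two integral equations tested in
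\cite{IR} have kernels of finite smoothness and are not covered.

\subsection{Comparison with a published experiment}
In the Hilbert experiment of \cite{IR} the solution has norm about
$100.25$, and VR is stopped at $1.01$ times the noise level. We read
the reported noise levels as norms of the noise, in agreement with the
formula for $f_\dl$ in that paper. After normalization, Theorem
\ref{stop} with $p=1/2$ suggests an error proportional to
$(\Delta\ln(1/\Delta))^{1/3}$. The errors below are taken from
\cite[Table 3]{IR}.
\begin{center}
\begin{tabular}{cccc}
\hline
noise level&$(\Delta\ln(1/\Delta))^{1/3}$&error of VR&quotient\\
\hline
$0.01$&$0.0975$&$0.034$&$0.35$\\
$0.03$&$0.1348$&$0.045$&$0.33$\\
$0.05$&$0.1564$&$0.055$&$0.35$\\
\hline
\end{tabular}
\end{center}
This is only an illustration, since we have not computed the constants
in our theorems.

\section{Conclusion}
For the solutions \eqref{As}, small $\dl$ and $m\ge C\ln(1/\dl)$, the
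best accuracy of system \eqref{sys} in the sense of \eqref{defE} is of
order $\dl^{1/3}\ln^{2p/3}(1/\dl)$. One shifted solve attains it, even
with a perturbed matrix. So do VR, $IS_1$ and $IS_2$ with the threshold
$C_0\dl$. On this test, therefore, the choice among these methods, and
the choice of a fixed ratio $q$, can change the error only by a bounded
factor. A small error at a huge condition number reflects the
analyticity of the chosen solution.

We have not determined the sharp constants, which would rank the
methods. Nor have we found the exact logarithmic factor for
$m<C\ln(1/\dl)$. For random noise, rules other than the discrepancy
principle may do better than our worst-case bound.

\end{document}
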